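# When training maximizes entropy: a sharp criterion for gain-modulated networks with many contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hruza and Ostojic observed that networks trained by noiseless gradient descent on context-dependent input selection resemble the maximum entropy networks that solve the task, and asked why. We answer this question for gradient flow in their gain-modulated linear model, at infinite width, with fixed i.i.d. gains and Gaussian initial weights. Training conserves entropy, so the resemblance is not due to thermalization. For tasks with a large number $K$ of contexts and no dominant singular value, we determine the trained distribution with explicit error bounds in both the lazy and the rich regime.

For input selection with balanced binary gains and a fixed initialization scale, training builds order $\sqrt K$ nats of structure per neuron. It ends at relative entropy only $\frac14\log K+O(1)$ from the maximum entropy distribution. The output weight, the gains and any $o(K)$ input weights have asymptotically the same joint law under both distributions.

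This agreement is exceptional. Suppose that the gains range from 0 to 1 and that the learned structure diverges, at most linearly in $K$. Then training is asymptotically entropy-optimal if and only if the gains are balanced and binary and the targets of different contexts are asymptotically orthogonal.

## Significance Statement

Connectivity in a trained network is often taken to show what the task requires. Maximum entropy makes this interpretation testable, because it identifies the least structure that any solution must contain. In a model of context-dependent computation with fixed gains, we prove when the interpretation is correct and measure the error when it is not. For input selection among many contexts at a fixed initialization scale, almost all learned structure is necessary if the gains are balanced and binary. Only one third is necessary if they are uniform on an interval.

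## 1 Introduction

A trained network owes its connectivity partly to the task and partly to the learning algorithm. To isolate the first part, Hruza and Ostojic [1] computed the most random distribution of single-neuron weights that solves a context-dependent selection task. Its statistics agreed closely with those of trained networks. They left the reason for this agreement open, together with its relation to Bayesian inference and to Hebbian plasticity.

Existing theory does not cover this observation. Gradient descent with added noise relaxes to a Gibbs distribution [2], and such equilibria have recently been described for low-rank recurrent networks [3]. The training in [1], however, has no noise. Noiseless training samples a Bayesian posterior when only the readout of an infinitely wide network learns, but the correspondence is lost with feature learning [4], although numerical similarities have been reported [5]. For gated linear networks, closed-form learning curves assume that the weights are aligned with the task [6,7], and results on implicit bias characterize a limiting classifier [8]. Neither gives the distribution of weights reached from a random initialization.

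Here we determine that distribution for the gain-modulated model of [1], with fixed gains and infinite width, and compare its entropy with the optimum. We use two known features of ungated linear networks: their hyperbolic invariants [9], and their closed covariance dynamics, for which exponential convergence is studied in [10]. The square-root law for the weight scale also has an ungated counterpart [11]. The new difficulty is that exponentially many populations, one for each gain pattern, follow different non-commuting linear flows coupled through a shared error. We show that, for many contexts and tasks without a dominant singular value, they stay close to one common trajectory for all time.

The outcome is a nearly Hebbian network, in which the size of a neuron's weights hardly depends on its gain pattern. Entropy maximization has an additional option, which is to give more weight to the most useful gain patterns. The two agree when typical patterns are already as useful as the best ones. We identify exactly when this happens, and input selection with binary gains is such a case.

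## 2 Trained and maximum entropy networks

### 2.1 Task and training

The network receives a stimulus $u\in\mathbb R^d$ and a context $c\in\{1,\dots,K\}$. It must output $T_c\cdot u$, where $T_c$ is column $c$ of a nonzero matrix $T\in\mathbb R^{d\times K}$. Input selection is the case $T=\mathrm{Id}$.

A neuron has an output weight $w$, input weights $I\in\mathbb R^d$ and gains $D\in[0,1]^K$. A distribution $p(w,I,D)$ computes the matrix $M=\mathbb E[wID^\top]$, and we call $p$ a *solution* if $M=T$.

Initially, $D$ has a law $\mu$ with i.i.d. coordinates of mean $b$ and variance $s^2>0$. The law of one coordinate does not depend on $K$. The gains are *balanced binary* if that law is uniform on $\{0,1\}$. The weights are initially independent $\mathcal N(0,\sigma^2)$ variables, independent of $D$. We call this initial distribution $p_0$.

For white stimuli the squared error is $\frac12|T-M|_F^2$. Its mean-field gradient flow at fixed gains is

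$$\dot w=I\cdot RD,\qquad \dot I=w\,RD,\qquad R=T-M. \tag{1}$$

We write $p_{\rm GD}$ for its limit and define

$$G=\mathbb E_\mu[DD^\top],\qquad Y=TG^{-1},\qquad m=\frac{|TG^{-1/2}|_F}{\sigma^2},\qquad x=\sqrt{1+m^2}.$$

Learning is lazy for small $m$ and rich for large $m$.

### 2.2 Measuring structure

The *scales* of $p$ are $\sigma_w^2=\mathbb E w^2$ and $\sigma_I^2=\mathbb E|I|^2/d$. Let $\pi=\mathcal N(0,\sigma_w^2)\otimes\mathcal N(0,\sigma_I^2\mathrm{Id})\otimes\mu$. The *structure* of $p$ is

$$S(p)=\mathrm{KL}(p\,\|\,\pi)=H(\pi)-H(p),$$

where $H$ is entropy relative to $dw\,dI\,\mu(dD)$.

As in [1], we compare networks at equal final scales. Let $S_{\rm ME}$ be the infimum of $S$ over solutions with the scales of $p_{\rm GD}$. Then $S_{\rm ME}/S(p_{\rm GD})$ is the fraction of the learned structure that the task requires.

For binary gains, the infimum is attained at a unique distribution $p_{\rm ME}$ (Appendix C.3). For input selection with balanced binary gains, this is the distribution of [1].

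## 3 Connectivity after training

### 3.1 Any number of contexts

Up to a rescaling of $w$ and $I$, the maximum entropy populations of [1] are Gaussian with covariance

$$\Sigma^\circ(z)=\begin{pmatrix}1&-z^\top\\-z&\mathrm{Id}\end{pmatrix}^{-1},$$

where $z$ is linear in $D$. Trained populations are described by the same matrix function. Write $a(D)=\mathbb E[w^2|D]$ and $v(D)=\mathbb E[wI|D]$.

**Theorem 1.** *For all $K$, $T$ and $\sigma$, the flow (1) converges exponentially to a solution $p_{\rm GD}$.*

*(a) Given $D$, the trained weights are centered Gaussian with covariance $\sigma^2\big(2\Sigma^\circ(z(D))-\mathrm{Id}\big)$, for some $|z(D)|<1$. Moreover, $H(p_{\rm GD})=H(p_0)$.*

*(b) For $i\ne j$, $\ \mathbb E[I_iI_j|D]=v_iv_j/(a+\sigma^2)$.*

*(c) As $\sigma\to\infty$ with $K$ and $T$ fixed, $S(p_{\rm GD})=m^2/2+O(m^4)$ and $S(p_{\rm GD})-S_{\rm ME}=O(m^4)$.*

The maximum entropy counterpart of (b) is $v_iv_j/a$. At equal $a$ and $v$, training therefore reduces input–input covariances by the factor $a/(a+\sigma^2)\in[\frac12,1)$. The input–input correlation is the one statistic for which [1] reports a mismatch at $K=2$.

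The flow (1) also describes fully trained ReLU networks when the stimuli are weak. Consider the network

$$\frac1N\sum_{i=1}^N w_i\,\mathrm{ReLU}(I_i\cdot u+H_{ic}).$$

Initialize $N/2$ neurons with independent $\mathcal N(0,\sigma^2)$ weights, and add a copy of each with $(w,I)$ negated. This is a variant of the pairing in [12]. Let $u=\eta\xi$, where $\xi$ is bounded and centered with identity covariance. Train $w$, $I$ and $H$ by gradient flow on the expected squared error, summed over contexts.

**Proposition 1.** *Fix $K$, $T$ and $\sigma$. Almost surely, for all large $N$ and then all sufficiently small $\eta$, training converges to a limit that does not depend on $\eta$. As $N\to\infty$, the empirical law of the trained $(w_i,I_i,D_i)$, with $D_{ic}=1_{\{H_{ic}>0\}}$, converges weakly to $p_{\rm GD}$ with balanced binary gains.*

Both results are proved in Appendix A.

### 3.2 Large number of contexts

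Fix $B\ge1$. We call a task *spread* if

$$\|T\|_{\rm op}\le B\,|T|_F/\sqrt K .$$

This implies $d\ge K/B^2$. Input selection is spread, and so, with high probability, is a Gaussian random task with $d\asymp K$, for a suitable $B$. From now on, constants depend only on $b$, $s$ and $B$. Put

$$\varepsilon=\frac{\log(2+m)}{\sqrt K}.$$

**Theorem 2.** *For $K$ large enough, every spread task and every initialization with $m\le\exp(K^{1/3})$ give a trained network with*

$$\mathbb E\big(a(D)-\sigma^2x\big)^2+\mathbb E\,|v(D)-YD|^2\le C\varepsilon^2\sigma^4x^2,\qquad \sigma_w^2=\sigma^2x\,\big(1+O(\varepsilon^2)\big).$$

By Theorem 1(a), $a$ and $v$ determine the whole distribution. For input selection, $(YD)_c$ is asymptotically $4(D_c-\frac12)$ for balanced binary gains and $12(D_c-\frac12)$ for uniform gains. These are input–output covariances that [1] obtains from a saddle-point approximation. The proof is in Appendix B.

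## 4 Comparison with maximum entropy networks

### 4.1 Training finds a Hebbian network

At the scales of $p_{\rm GD}$, define the *Hebbian network* $p_{\rm H}$ by drawing $D\sim\mu$ and $w\sim\mathcal N(0,\sigma_w^2)$ independently, and then

$$I\sim\mathcal N\!\Big(\frac{w\,YD}{\sigma_w^2},\ \tau^2\mathrm{Id}\Big),\qquad \tau^2=\sigma_I^2-\frac{\sigma^4m^2}{d\,\sigma_w^2}.$$

We have $\tau^2>0$ in the range considered below. Among solutions with these scales in which $D\sim\mu$ is independent of $w$, this one has the largest entropy. It is also the limit of the three-factor rule $\dot I=wRD$ with a frozen readout (Appendix C.1).

Define

$$\Gamma(x)=\tfrac12\big(\log x-1+1/x\big).$$

**Theorem 3.** *Consider spread tasks with $K\to\infty$ and $m\le BK$.*

*(a) Both $\mathrm{KL}(p_{\rm GD}\|p_{\rm H})$ and $S(p_{\rm GD})-S(p_{\rm H})$ equal $\Gamma(x)+O(x\varepsilon^2)$. For $x\ge2$, $S(p_{\rm GD})\asymp x$.*

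*(b) Suppose that $m=o(K/\log^2K)$. Then the laws of $w$, $D$ and any prescribed $o(K)$ input weights, taken jointly, have total variation distance $o(1)$ between $p_{\rm GD}$ and $p_{\rm H}$.*

The leading gap depends on the task and the gains only through $x$. It grows logarithmically, while the learned structure grows linearly.

### 4.2 Input selection with binary gains

For the task of [1], the Hebbian network is almost the unrestricted optimum.

**Theorem 4.** *Let $T=\mathrm{Id}$, let the gains be balanced binary, and let $K\to\infty$ with $m\le BK$. Then*

$$\mathrm{KL}(p_{\rm GD}\,\|\,p_{\rm ME})=\Gamma(x)+O(x\varepsilon^2),$$

*and Theorem 3(b) holds with $p_{\rm ME}$ in place of $p_{\rm H}$. In particular, at fixed $\sigma$,*

$$S(p_{\rm GD})\sim\sqrt K/\sigma^2,\qquad \mathrm{KL}(p_{\rm GD}\,\|\,p_{\rm ME})=\tfrac14\log K+O(1).$$

Here $m\sim2\sqrt K/\sigma^2$. For large $m$ the final scales satisfy $\sigma_w^2\sigma_I^2\sim4(1+K/m)$. As $B$ varies, the theorem thus reaches every value $\sigma_w^2\sigma_I^2>4$, which is the admissible range found in [1].

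### 4.3 Other tasks and gains

The overlap between contexts is measured by

$$\omega(T)=\frac{K}{|T|_F^4}\sum_{c\ne c'}(T_c\cdot T_{c'})^2 .$$

The advantage of choosing among gain patterns is measured by a variation norm of the kind used in [13]:

$$A(T)=\inf\big\{\mathbb E_\mu|f(D)|:\ \mathbb E_\mu[f(D)D^\top]=T\big\},\qquad \kappa=\frac{A(T)}{|TG^{-1/2}|_F}.$$

The choice $f=YD$ shows that $\kappa\le1$.

Finally, let $S_{\rm Bayes}$ be the infimum of $\mathrm{KL}(p\|p_0)$ over all solutions. This is the mean-field variational problem for the Bayesian posterior with prior $p_0$.

**Theorem 5.** *Suppose that the support of a single gain contains 0 and 1. Consider spread tasks with $K\to\infty$, $m\to\infty$ and $m\le BK$. The following are equivalent:*

1. *$S_{\rm ME}/S(p_{\rm GD})\to1$.*
2. *$S_{\rm Bayes}/\mathrm{KL}(p_{\rm GD}\|p_0)\to1$.*
3. *The gains are balanced binary and $\omega(T)\to0$.*

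*The second ratio equals $\kappa+o(1)$. If $m=o(K)$, the first equals $\kappa^2+o(1)$. Furthermore,*

$$\kappa^2\le4s^2\Big(1-\frac{\omega}{8B^2}\Big)+o(1),\qquad\text{and}\qquad \kappa^2\to4s^2\ \text{ if }\ \omega\to0. \tag{2}$$

For input selection with uniform gains and fixed $\sigma$, the first ratio tends to $1/3$. For a Gaussian random task with $d\asymp K$, we have $\omega\sim K/d$. A positive fraction of the learned structure is then unnecessary even with balanced binary gains. Theorems 3–5 are proved in Appendix C.

## 5 Discussion

The agreement between training and maximum entropy has two separate causes in this model. The first is dynamical and holds for every spread task: all typical populations grow at nearly the same rate, which produces a Hebbian network. The second is geometric. For orthogonal contexts and balanced binary gains, no gain pattern is appreciably better than a typical one, so the Hebbian network is nearly optimal.

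When the second condition fails, a small minority of neurons with large weights and well-chosen gains solves the task with less structure. Related sparse solutions occur in Bayesian ReLU networks [14]. Gradient flow does not find such solutions in the range of Theorem 2. Maximum entropy predictions should therefore be expected to change in accuracy when contexts overlap or gains are graded.

Our results take the width to infinity first, and the reduction from ReLU networks requires weak stimuli. In the simulations of [1], the learning rate is large and the gates change during training. We do not explain the resulting changes in population sizes, or the close agreement at $K=2$ and small weight scale. Both call for a theory with moving gates.

## Appendix A. Exact structure of the flow

In all appendices we set $\sigma=1$, by dividing the weights by $\sigma$, dividing $T$ by $\sigma^2$ and rescaling time. Then $\mathbb E|YD|^2=m^2$.

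### A.1 Proof of Theorem 1

Put $g=RD$. The weights of a neuron at time $t$ are $U_t(D)$ applied to its initial weights, where

$$\dot U=\Omega(g)U,\qquad U_0=\mathrm{Id},\qquad \Omega(g)=\begin{pmatrix}0&g^\top\\g&0\end{pmatrix}.$$

This is a polynomial differential equation on bounded functions of $D$. Since $|R|_F$ decreases, $g$ stays bounded, and the unique solution exists for all time. Given $D$, the weights are Gaussian with covariance $UU^\top$. Since $\Omega$ has zero trace, $\det U=1$ and entropy is conserved.

Let $(Q,P)=Ue_0$ be the first column of $U$, so that

$$\dot Q=g\cdot P,\qquad \dot P=Qg,\qquad Q^2-|P|^2=1 .$$

With $J=\mathrm{diag}(1,-\mathrm{Id})$ we have $\Omega J+J\Omega=0$, and hence $UJU^\top=J$. Writing $\mathrm{Id}=2e_0e_0^\top-J$ gives $UU^\top=2(Q,P)(Q,P)^\top-J$. Therefore

$$a=2Q^2-1,\qquad v=2QP,\qquad a^2-|v|^2=1,\qquad \mathbb E[II^\top|D]=\mathrm{Id}+\frac{vv^\top}{a+1}. \tag{A1}$$

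Block inversion shows that $UU^\top=2\Sigma^\circ(P/Q)-\mathrm{Id}$.

Next, $M=\mathbb E[vD^\top]$ and

$$\dot v=2\big(Q^2g+(P\cdot g)P\big),\qquad -\frac{d}{dt}|R|_F^2=4\,\mathbb E\big[Q^2|g|^2+(P\cdot g)^2\big]. \tag{A2}$$

The last expression is at least $4s^2|R|_F^2$. So $R$ decays exponentially and $U_t$ converges uniformly in $D$. This proves (a) and (b).

With $\bar a=\mathbb Ea$, Eq. (A1) and conservation of entropy give

$$\sigma_w^2=\bar a,\qquad \sigma_I^2=1+\frac{\bar a-1}{d},\qquad S(p_{\rm GD})=\tfrac12\log\bar a+\tfrac d2\log\sigma_I^2,\qquad \mathrm{KL}(p_{\rm GD}\|p_0)=\bar a-1. \tag{A3}$$

For (c), we have $\int_0^\infty|g|\,dt=O(m)$. Hence $Q=1+O(m^2)$, and $v$ is linear in $D$ up to $O(m^3)$. The $L^2$ projection of $v$ on linear functions is $YD$, because $\mathbb E[vD^\top]=T$. It follows that

$$S(p_{\rm GD})\le\bar a-1\le\tfrac12\mathbb E|v|^2=\tfrac12m^2+O(m^6).$$

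For the reverse bound, apply the variational inequality $\mathrm{KL}(p\|\pi)\ge\mathbb E_pf-\log\mathbb E_\pi e^f$ to $f=wI\cdot YD$. Since $\sigma_w^2\sigma_I^2=1+O(m^2)$,

$$S_{\rm ME}\ge m^2-\log\mathbb E_\mu\big(1-\sigma_w^2\sigma_I^2|YD|^2\big)^{-1/2}=\tfrac12m^2-O(m^4).\qquad\square$$

### A.2 Proof of Proposition 1

First run (1) with the empirical average in place of the expectation. The matrices $U_t(D)$ depend on the sample only through

$$\hat\Sigma(D)=\frac1N\sum_{i:D_i=D}\theta_i\theta_i^\top,$$

where $\theta_i$ is the initial value of $(w_i,I_i)$. Almost surely, $\hat\Sigma(D)\to\mu(D)\mathrm{Id}$ for each of the $2^K$ patterns.

Once $\hat\Sigma(D)\succeq\frac12\mu(D)\mathrm{Id}$, the bound $(UU^\top)_{00}\ge1$ gives $N^{-1}\sum_{D_i=D}w_i^2\ge\frac12\mu(D)$ at all times. Hence $\frac d{dt}|R|_F^2\le-s^2|R|_F^2$, uniformly in large $N$. Together with continuous dependence on bounded time intervals, this shows that the limits $U_\infty(D)$ converge to their mean-field values. Weak convergence of the empirical law follows.

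At fixed $N$ the trajectory is bounded. For small $\eta$, it therefore satisfies $\eta|I_i\cdot\xi|<\frac12|H_{ic}|$ for all $i$, $c$, $\xi$ and $t$. Near this trajectory, the ReLU loss is proportional to

$$|T-M|_F^2+\eta^{-2}\sum_c\Big(\frac1N\sum_iw_iD_{ic}H_{ic}\Big)^2 .$$

The flow (1) preserves the pairing, so the second term and its gradient vanish along the trajectory. Up to a rescaling of time, this trajectory with constant $H$ is thus the ReLU gradient flow. $\square$

## Appendix B. Large $K$ limit: proof of Theorem 2

### B.1 Notation and concentration

Throughout, $K$ is large. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve only $b$, $s$ and $B$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. Differential inequalities for norms hold almost everywhere.

For $d\times K$ matrices, put $\langle X,X'\rangle=\mathbb E[XD\cdot X'D]$, with norm $\|X\|$. Let $X_\parallel=X\mathbf1\mathbf1^\top/K$, $X_\perp=X-X_\parallel$ and $\lambda=s^2+b^2K$. Then

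$$XG=s^2X_\perp+\lambda X_\parallel,\qquad \|X\|^2=s^2|X_\perp|_F^2+\lambda|X_\parallel|_F^2 .$$

Since $|T_\parallel|_F\le\|T\|_{\rm op}$, a spread task satisfies

$$|T|_F\asymp\|T_\perp\|\asymp\|T\|\asymp m,\qquad \|T\|_{\rm op}\lesssim m/\sqrt K.$$

A convex $L$-Lipschitz function $f$ of independent variables in $[0,1]$ satisfies $\|f-\mathbb Ef\|_p\le CL\sqrt p$ [15]. Applied to $|XD|$, this gives

$$\big\||XD|-\|X\|\big\|_p\lesssim\sqrt p\,\|X\|_{\rm op},\qquad \|XD\|_p\lesssim\sqrt p\,\|X\|. \tag{B1}$$

For $\xi=D-b\mathbf1$, the Hanson–Wright inequality gives $\|\xi^\top W\xi-\mathbb E\,\xi^\top W\xi\|_p\le Cp|W|_F$ [16]. Expand $XD\cdot X'D$ in $\xi$. The quadratic part has $W=X^\top X'$, and the linear part has coefficient vector $b(X'^\top X\mathbf1+X^\top X'\mathbf1)$. Since $|X\mathbf1|\lesssim\|X_\parallel\|$, we obtain, for $p\le16$,

$$\big\|XD\cdot X'D-\langle X,X'\rangle\big\|_p\lesssim\|X\|\,\|X'\|_{\rm op}+\|X\|_{\rm op}\|X'_\parallel\|. \tag{B2}$$

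Finally, orthogonal projection on linear functions shows that every $f\in L^2(\mu;\mathbb R^d)$ satisfies

$$\mathbb E[fD^\top]=EG\quad\text{for a matrix $E$ with}\quad\|E\|\le\|f\|_2. \tag{B3}$$

### B.2 A common trajectory for all populations

Using the true residual $R_t$, define a scalar $q$ and a matrix $\bar P$ by

$$\dot q=\langle R,\bar P\rangle,\qquad \dot{\bar P}=qR,\qquad q_0=1,\quad\bar P_0=0 .$$

Then $q^2-\|\bar P\|^2=1$. With $Z=\bar P/q$, we have $\|Z\|<1$ and $|\dot q/q|\le\|R\|$.

The deviation $\Delta=(Q-q,\ P-\bar PD)$ satisfies

$$\dot\Delta=\Omega(g)\Delta+(\chi,0),\qquad \chi=RD\cdot\bar PD-\langle R,\bar P\rangle. \tag{B4}$$

Set

$$e_t=\frac{\|\Delta_t\|_8}{q_t}+\|Z_t\|_{\rm op},\qquad h_t=\int_0^t\|R_u\|_{\rm op}\,du .$$

Both functions are continuous and start at zero. We work on any interval $[0,t_*]$ on which $e\le1/\log K$ and $h\le1$, and we prove that $e,h\lesssim\varepsilon$ there. Since $\varepsilon\lesssim K^{-1/6}$, continuity then extends this bound to all times.

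Replace $(Q,P)$ by $(q,\bar PD)$ in (A1) and (A2). Hölder's inequality and (B1)–(B2) bound the errors:

$$\|v-2q\bar PD\|_2\lesssim q^2e,\qquad \|(Q^2-q^2)g\|_2\lesssim q^2e\|R\|,$$

$$\big\|(P\cdot g)P-\langle\bar P,R\rangle\bar PD\big\|_2\lesssim q^2e\|R\|+q\|\chi\|_4\lesssim q^2\big(e\|R\|+\|R\|_{\rm op}\|Z_\parallel\|\big).$$

By (B3),

$$M=q^2(2Z+E_1)G,\qquad \|E_1\|\lesssim e, \tag{B5}$$

$$\dot R=-2q^2\big(R+\langle Z,R\rangle Z+E_2\big)G,\qquad \|E_2\|\lesssim e\|R\|+\|R\|_{\rm op}\|Z_\parallel\|. \tag{B6}$$

In particular,

$$\|M\|\lesssim Kq^2,\qquad \|M_\perp\|\lesssim q^2,\qquad \|M_\perp\|_{\rm op}\lesssim q^2e,\qquad \|\dot M_\perp\|\lesssim q^2\|R\|. \tag{B7}$$

Let $\Phi=|T|_F^2-|R|_F^2$. From (A2) and the smallness of $e$,

$$\dot\Phi\ge2q^2\|R\|^2,\qquad \Phi\le2\,\mathbb E[v\cdot TD]\lesssim mq^2. \tag{B8}$$

### B.3 Growth and saturation

Since $\|R\|\ge s|R|_F$, Eq. (B8) gives $-\frac d{dt}|R|_F\ge sq^2\|R\|$. Together with $|\frac d{dt}q^2|\le2q^2\|R\|$, this yields

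$$\int_0^{t_*}q^2\|R\|\,dt\lesssim m,\qquad q^2\lesssim x. \tag{B9}$$

Let $t_1$ be the first time at which $\|M_\perp\|=\frac12\|T_\perp\|$, or $t_*$ if there is no such time. The function $\psi=1+\Phi/m$ increases, and $\psi\lesssim q^2$ at all times.

Before $t_1$ we have $\|R\|\gtrsim m$, so $\dot\psi\gtrsim q^2\|R\|$. This has three consequences: $q^2\lesssim\psi$, $\ \dot\psi\gtrsim m\psi$, and $\|M_\perp\|\lesssim\psi$. The first two, with (B9), give

$$q_t^2\gtrsim q_u^2\exp\big(cm(t-u)\big)\quad(u\le t\le t_1),\qquad mt_1\lesssim\log(2+m),\qquad \int_0^{t_1}q^2\,dt\lesssim1. \tag{B10}$$

If $t_1<t_*$, the third gives $\psi(t_1)\gtrsim x$. Hence

$$q^2\asymp x\ \text{ on }[t_1,t_*],\qquad \int_{t_1}^{t_*}\|R\|\,dt\lesssim1. \tag{B11}$$

### B.4 The mode shared by all contexts

The component $R_\parallel$ relaxes about $K$ times faster than the rest and needs its own estimate. Let $\rho=\|R_\parallel\|$, and take the inner product of (B6) with $R_\parallel$. We have

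$$\langle Z,R\rangle\langle Z_\parallel,R_\parallel\rangle\ge-\|R_\perp\|\,\|Z_\parallel\|\,\rho .$$

Also, $\|R_\perp\|$ and $\|R\|_{\rm op}$ are both $\lesssim|R|_F\lesssim m$. After absorbing the term $Ce\rho$,

$$\dot\rho\le-\lambda q^2\big(\rho-Cm(\|Z_\parallel\|+e)\big). \tag{B12}$$

Since $\rho_0\lesssim m$, this implies $\rho\lesssim m$ at all times. Thus $\|R\|\lesssim m$ and $\|M_\parallel\|\lesssim m$. By (B5),

$$\|Z_\parallel\|\lesssim\frac{m}{Kq^2}+e. \tag{B13}$$

Let $t_0$ be the first time at which $q^2\ge c_0m/K$, or $t_*$ if there is none. It may be zero. By (B7), a small constant $c_0$ ensures that $\|M\|\le\frac14\|T_\perp\|$ before $t_0$, so $t_0\le t_1$. If $t_0>0$, then (B10) gives

$$\int_0^{t_0}\|M\|\,dt\lesssim Kq_{t_0}^2/m\lesssim1. \tag{B14}$$

If $t_0<t_1$, then $q_{t_0}^2\gtrsim x/K$. Eqs. (B9)–(B10) then give $\int_{t_0}^{t_1}q^{-2}dt\lesssim K/m^2$ and $m(t_1-t_0)\lesssim\log K$. From (B12), (B13) and $|\dot q/q|\lesssim m$,

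$$\frac{d}{dt}\frac{\rho}{q^2}\le-\lambda\rho+\frac{Cm^2}{q^2}+CKme .$$

Integrate, using $\rho_{t_0}/q_{t_0}^2\lesssim K$ and $e\le1/\log K$. This gives

$$\int_{t_0}^{t_1}\rho\,dt\lesssim1. \tag{B15}$$

### B.5 Accumulated drive and growth

The central estimate is that, for all $u\le t\le t_*$,

$$\int_u^t\|R\|\le\log\frac{q_t}{q_u}+C. \tag{B16}$$

The logarithm has coefficient exactly one. This will ensure that deviations grow no faster than the weights themselves.

It suffices to prove (B16) on each of the three intervals delimited by $t_0$ and $t_1$. On $[t_1,t_*]$ it follows from (B11). On the other two, write $R=T^\circ+W$, where

- $T^\circ=T$ and $W=-M$ on $[0,t_0]$;
- $T^\circ=T_\perp$ and $W=R_\parallel-M_\perp$ on $[t_0,t_1]$.

In both cases $\int\|W\|\lesssim1$, by (B7), (B10), (B14) and (B15).

Let $n=T^\circ/\|T^\circ\|$. By the definitions of $t_0$ and $t_1$, we have $\langle R,n\rangle\ge0$ from time zero to the end of the interval in question. Hence $\langle\bar P,n\rangle\ge0$, and $y=q+\langle\bar P,n\rangle$ lies in $[q,2q]$. Moreover,

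$$\dot y=\|T^\circ\|\,y+q\langle W,Z+n\rangle\ge\big(\|R\|-3\|W\|\big)y .$$

Integrating $\dot y/y$ proves (B16).

### B.6 Closing the estimates

We first show that $e\lesssim h$. From $Z_t=\int_0^t(q_u/q_t)R_u\,du$ and (B16),

$$\|Z_t\|_{\rm op}\lesssim\int_0^t\exp\Big(-\int_u^t\|R\|\Big)\|R_u\|_{\rm op}\,du .$$

Thus $\|Z_t\|_{\rm op}\lesssim h_t$. Exchanging the order of integration also gives $\int_0^t\|R\|\,\|Z\|_{\rm op}\lesssim h_t$.

Put $\Xi=\int_0^t\big||R_uD|-\|R_u\|\big|\,du$. By (B1), $\|\Xi\|_p\lesssim\sqrt p\,h_t\le\sqrt p$ for all $p$, so $\|\exp\Xi\|_{16}\lesssim1$. Since $\|\Omega(g)\|_{\rm op}=|g|$, Eqs. (B4) and (B16) give

$$|\Delta_t|\lesssim\exp(\Xi)\int_0^t\frac{q_t}{q_u}\,|\chi_u|\,du .$$

By Hölder's inequality and (B2),

$$\frac{\|\Delta_t\|_8}{q_t}\lesssim\int_0^t\big(\|R\|\,\|Z\|_{\rm op}+\|R\|_{\rm op}\big)\lesssim h_t .$$

We now show that $h\lesssim\varepsilon$. On $[0,t_1]$,

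$$\dot h\le\|T_\perp\|_{\rm op}+|R_\parallel|_F+\|M_\perp\|_{\rm op}\lesssim m/\sqrt K+q^2h .$$

Grönwall's inequality and (B10) give $h_{t_1}\lesssim mt_1/\sqrt K\lesssim\varepsilon$. The same bounds show that $k=\|R_\perp\|_{\rm op}$ satisfies $k_{t_1}\lesssim x\varepsilon$.

On $[t_1,t_*]$, Eqs. (B6), (B11) and (B13) give

$$\dot k\le-cxk+Cx\|R\|\,(h+1/K).$$

Integrate this inequality and use $|R_\parallel|_F\lesssim\|R\|/\sqrt K$. The result is $h_t\lesssim\varepsilon+\int_{t_1}^t\|R\|\,h$. By (B11) and Grönwall's inequality, $h\lesssim\varepsilon$. Therefore $e\lesssim\varepsilon$ at all times.

Let $t\to\infty$. We obtain $\|a-(2q^2-1)\|_2\lesssim\varepsilon x$ and $\|v-2q\bar PD\|_2\lesssim\varepsilon x$. The best constant approximation to $a$ is $\bar a$, and the best linear approximation to $v$ is $YD$. Hence

$$\|a-\bar a\|_2+\|v-YD\|_2\lesssim\varepsilon x .$$

Finally, averaging $a^2-|v|^2=1$ gives

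$$\bar a^2-x^2=\|v-YD\|_2^2-\|a-\bar a\|_2^2=O(\varepsilon^2x^2). \tag{B17}$$

This proves Theorem 2. $\square$

## Appendix C. Entropy calculations

Here $m\le BK$, so $x\lesssim K\lesssim d$. By (A3) and (B17),

$$d(\tau^2-1)=-1+\frac{\bar a^2-m^2}{\bar a}=-1+\frac1x+O(x\varepsilon^2). \tag{C1}$$

In particular, $\tau^2\to1$ and $1\le\sigma_I^2\lesssim1$. Define

$$r=\frac{m^2}{d\sigma_w^2\sigma_I^2},\qquad F(y)=-\frac d2\log(1-y^2r).$$

Then $1-r=\tau^2/\sigma_I^2\gtrsim1$, $\ dr\lesssim x$, and $S(p_{\rm H})=F(1)$. Convexity of $F$ in $y^2$ and the mean value theorem give

$$(1-\kappa^2)F(1)\le F(1)-F(\kappa)\lesssim(1-\kappa^2)\,x. \tag{C2}$$

### C.1 A lower bound for every solution

Let $p$ be a solution with the given scales and with $S(p)<\infty$. Put $\bar I=\mathbb E_p[I|w,D]$. Apply the Gaussian upper bound on entropy to $H(w,D)$ and to $H(I|w,D)$. This gives

$$S(p)\ge-\frac d2\log\Big(1-\frac{\mathbb E_p|\bar I|^2}{d\sigma_I^2}\Big). \tag{C3}$$

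The function $f=\mathbb E_p[wI|D]\,dp_D/d\mu$ is admissible in the definition of $A(T)$. Hence

$$\kappa m=A(T)\le\mathbb E_p\big|\mathbb E_p[wI|D]\big|\le\sigma_w\big(\mathbb E_p|\bar I|^2\big)^{1/2}. \tag{C4}$$

It follows that $S_{\rm ME}\ge F(\kappa)$.

If $D\sim\mu$ is independent of $w$, the projection of $I$ on the variables $wD_c$ has squared norm $m^2/\sigma_w^2$. Then (C3) gives $S(p)\ge F(1)$, which is the optimality property of $p_{\rm H}$ stated in Section 4.1.

For the three-factor rule, freeze $w\sim\mathcal N(0,\sigma_w^2)$ and start from $I_0\sim\mathcal N(0,\tau^2\mathrm{Id})$. Then $I_t=I_0+w\Lambda_tD$, where $\dot\Lambda=T-\sigma_w^2\Lambda G$. Since $\Lambda_t\to Y/\sigma_w^2$, the limit is $p_{\rm H}$.

### C.2 Proof of Theorem 3

Eq. (A3) gives $S(p_{\rm GD})\asymp x$ for $x\ge2$. Together with (C1), it also gives

$$S(p_{\rm GD})-S(p_{\rm H})=\tfrac12\log\bar a+\tfrac d2\log\tau^2=\Gamma(x)+O(x\varepsilon^2).$$

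Under $p_{\rm GD}$ we have $\mathbb E[wI\cdot YD]=m^2$, and therefore

$$\mathbb E\,|I-wYD/\bar a|^2=d\tau^2+\mathrm{Cov}\big(a,|YD|^2\big)/\bar a^2 .$$

Substituting this into the logarithm of the density of $p_{\rm H}$,

$$\mathrm{KL}(p_{\rm GD}\|p_{\rm H})=S(p_{\rm GD})-S(p_{\rm H})+\frac{\mathrm{Cov}(a,|YD|^2)}{2\tau^2\bar a^2}.$$

By (B2), the standard deviation of $|YD|^2$ is $\lesssim m^2/\sqrt K$. The last term is therefore $O(\varepsilon x/\sqrt K)=O(x\varepsilon^2)$. This proves (a).

For (b), the hypothesis gives $x\varepsilon^2\to0$. Both laws have $D\sim\mu$, so it suffices to show that their conditional total variation distance tends to zero in probability over $D$. Let $\tilde v$ be the restriction of $v$ to the $\ell=o(K)$ retained coordinates. We compare the two conditional Gaussian laws in three steps.

- The variances of $w$ have ratio $a/\bar a\to1$ in probability.
- Given $w$, the means of the retained weights differ by at most $|w|\,|v/a-YD/\bar a|$. By Theorem 2, the square of this difference, averaged over $w$, is $O_P(x\varepsilon^2)$.
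- Given $w$, their covariances are $\mathrm{Id}-\tilde v\tilde v^\top/(a(a+1))$ and $\tau^2\mathrm{Id}$. We have $\mathbb E|\tilde v|^2\lesssim\ell\|T\|_{\rm op}^2+\varepsilon^2x^2=o(x^2)$ and $\tau^2-1=O(1/d)$. Both matrices are thus within $o_P(1)$ of $\mathrm{Id}$ in Frobenius norm.

The conditional relative entropy tends to zero in probability, and Pinsker's inequality completes the proof. $\square$

### C.3 Proof of Theorem 4

For binary gains, consider the densities proportional to $\exp(-\alpha w^2-\beta|I|^2+wI\cdot\gamma D)$. Their natural parameter domain is given by finitely many strict positive-definiteness conditions, so it is open.

A minimal exponential family with open natural domain attains every mean in the interior of the convex support of its statistics [17]. The moments of $p_{\rm GD}$ lie in that interior, because its density is positive. Let $p_{\rm ME}$ be the member of the family with these moments. Every solution $p$ with the same scales then satisfies

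$$\mathrm{KL}(p\|p_{\rm ME})=S(p)-S(p_{\rm ME}). \tag{C5}$$

So $p_{\rm ME}$ is the unique minimizer. For input selection it is permutation symmetric, and hence satisfies the separate variance constraints of [1].

For every matrix $\Lambda$, the definition of $A$ gives

$$\mathrm{tr}(\Lambda^\top T)\le A(T)\max_{D\in[0,1]^K}|\Lambda D|. \tag{C6}$$

Since $\kappa$ is invariant under scaling of $T$, we may take $T=\mathrm{Id}$. Choose $\Lambda=\mathrm{Id}-\mathbf1\mathbf1^\top/K$, for which $|\Lambda D|\le\sqrt K/2$. Then $A(T)\ge2(K-1)/\sqrt K$, while $|G^{-1/2}|_F\le2\sqrt K$. Thus $\kappa\ge1-1/K$.

By (C2), (C5) and $S_{\rm ME}\ge F(\kappa)$,

$$\mathrm{KL}(p_{\rm H}\|p_{\rm ME})=F(1)-S_{\rm ME}\lesssim x/K .$$

Theorem 3, Eq. (C5) and Pinsker's inequality now give the two general claims. The statements at fixed $\sigma$ follow from (A3) and $x\sim2\sqrt K/\sigma^2$. $\square$

### C.4 Proof of Theorem 5: reduction to $\kappa$

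Bounded functions suffice in the definition of $A(T)$. Indeed, one can truncate an admissible $f$ and restore the constraint with a linear correction that tends to zero. Fix a bounded admissible $f$, and put

$$A'=\mathbb E_\mu|f|,\qquad \nu=|f|\mu/A',\qquad n(D)=f/|f| .$$

Then $\mathrm{KL}(\nu\|\mu)<\infty$ and $A'\,\mathbb E_\nu[nD^\top]=T$.

**Maximum entropy.** Let $\beta=1/x$, and mix two populations:

- With probability $1-\alpha$, draw $D\sim\mu$, $\ w\sim\mathcal N\big(0,\frac{\beta\sigma_w^2}{1-\alpha}\big)$ and $I\sim\mathcal N(0,\tilde\tau^2\mathrm{Id})$.
- With probability $\alpha$, draw $D\sim\nu$, $\ w\sim\mathcal N\big(0,\frac{(1-\beta)\sigma_w^2}{\alpha}\big)$ and $I\sim\mathcal N\big(\frac{A'w\,n(D)}{(1-\beta)\sigma_w^2},\tilde\tau^2\mathrm{Id}\big)$.

Choose $\tilde\tau^2=\sigma_I^2-A'^2/((1-\beta)d\sigma_w^2)$, which is positive when $x$ is large and $A'$ is near $A(T)$. The mixture is then a solution with the required scales.

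Use concavity of entropy, let $\alpha\to0$, and then let $A'\to A(T)$. This gives

$$F(\kappa)\le S_{\rm ME}\le\tfrac12\log x+F\big(\kappa/\sqrt{1-\beta}\big)=F(\kappa)+O(\log x).$$

By Theorem 3, $S(p_{\rm GD})=F(1)+o(x)\asymp x$. The first ratio in Theorem 5 is thus $F(\kappa)/F(1)+o(1)$. By (C2), it tends to 1 exactly when $\kappa\to1$. If $m=o(K)$, then $r\to0$ and the ratio is $\kappa^2+o(1)$.

**Bayesian inference.** For a solution $p$, apply the variational inequality conditionally on $D$. Use the test function $y\,wI\cdot v/|v|$, where $v=\mathbb E_p[wI|D]$ and $0<y<1$; any unit vector can replace $v/|v|$ where $v=0$. The first inequality in (C4) does not depend on the scales, so

$$\mathrm{KL}(p\|p_0)\ge yA(T)+\tfrac12\log(1-y^2).$$

The choice $y=A/(1+A)$ gives $S_{\rm Bayes}\ge A-1-\frac12\log(1+A)$.

For an upper bound, mix $p_0$ with a fraction $\alpha$ of neurons that have $D\sim\nu$ and the Gaussian law (A1) with $v=A'n/\alpha$. This mixture is a solution. The Gaussian law (A1) has relative entropy $a-1\le|v|$ with respect to the standard Gaussian. By convexity, $S_{\rm Bayes}\le\alpha\,\mathrm{KL}(\nu\|\mu)+A'$, and hence $S_{\rm Bayes}\le A$.

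Since $A=\kappa m$ and $\mathrm{KL}(p_{\rm GD}\|p_0)=\bar a-1\sim m$, the second ratio is $\kappa+o(1)$.

### C.5 Proof of Theorem 5: evaluation of $\kappa$

A variable in $[0,1]$ has $4s^2\le1$, with equality only when it is balanced binary. It therefore remains only to prove (2).

Both $\kappa$ and $\omega$ are invariant under scaling of $T$, so normalize $|T|_F^2=K$. Write $T^\top T=V+O$, where $V$ is diagonal and $O$ has zero diagonal. Then

$$\|T\|_{\rm op}\le B,\qquad \|O\|_{\rm op}\le B^2,\qquad |O|_F^2=K\omega,\qquad |TG^{-1/2}|_F^2\sim K/s^2 .$$

**Upper bound.** We construct correlated gain patterns by Krivine's method [18]. Put $t=1/(4B^2)$, and apply the sine entrywise to $\pi tO/2$. The operator norm is submultiplicative for entrywise products, so the resulting matrix has norm at most $\sinh(\pi/8)<1$. Adding $\mathrm{Id}$ gives a correlation matrix.

Let $\varsigma$ be the vector of signs of a centered Gaussian with this covariance. Two standard Gaussians with correlation $\varrho$ have sign correlation $\frac2\pi\arcsin\varrho$. Hence

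$$\mathbb E\varsigma=0,\qquad \mathbb E\,\varsigma\varsigma^\top=\mathrm{Id}+tO .$$

Fix a small $\delta>0$. Given $\varsigma$, draw the gains independently from their initial law, conditioned on $[1-\delta,1]$ if $\varsigma_c=1$ and on $[0,\delta]$ otherwise. The resulting law $\nu$ is absolutely continuous with respect to $\mu$, and $\varsigma$ is a function of $D$. Also, $\mathbb E[D|\varsigma]=b_0\mathbf1+b_1\varsigma$ with $b_1\ge\frac12-\delta$.

The function $f=b_1^{-1}T(\mathrm{Id}+tO)^{-1}\varsigma\;d\nu/d\mu$ is therefore admissible. Apply the Cauchy–Schwarz inequality under $\nu$, and let $\delta\to0$. Using $(\mathrm{Id}+tO)^{-1}\preceq\mathrm{Id}-tO+2t^2O^2$, we obtain

$$\tfrac14A(T)^2\le\mathrm{tr}\big(T^\top T(\mathrm{Id}+tO)^{-1}\big)\le K-(t-2t^2B^2)|O|_F^2=K\Big(1-\frac{\omega}{8B^2}\Big).$$

This is the inequality in (2).

**Lower bound.** Fix $\delta>0$ and put $\tilde T=T(V+\delta\,\mathrm{Id})^{-1/2}$. Then $\tilde T^\top\tilde T\preceq\mathrm{Id}+\tilde O$, for a symmetric matrix $\tilde O$ with $|\tilde O|_F^2\le K\omega/\delta^2$. Consequently, at most $K\omega/\delta^4$ squared singular values of $\tilde T$ exceed $1+\delta$.

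Let $\Pi$ be the projection on the orthogonal complement of the corresponding left singular vectors and of $T\mathbf1$. The matrix $\Lambda=\Pi T$ satisfies

$$\Lambda\mathbf1=0,\qquad \Lambda^\top\Lambda\preceq(1+\delta)(V+\delta\,\mathrm{Id}).$$

For $D\in[0,1]^K$, it follows that

$$|\Lambda D|=\big|\Lambda\big(D-\tfrac12\mathbf1\big)\big|\le\tfrac12(1+\delta)\sqrt K,\qquad \mathrm{tr}(\Lambda^\top T)\ge K-B^2\big(K\omega/\delta^4+1\big).$$

If $\omega\to0$, apply (C6), let $K\to\infty$, and then let $\delta\to0$. This gives $A(T)\ge(2-o(1))\sqrt K$. Together with the upper bound, it shows that $\kappa^2\to4s^2$. $\square$
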